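\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Self-Convergence Versus Equilibrium in Stochastic Adaptive Linear Quadratic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive strategies for zero-sum linear-quadratic stochastic differential games have been built on self-convergent estimators, which converge whatever inputs are applied. We show that this property conflicts with Nash equilibrium, and we measure the conflict. The noise is assumed nondegenerate, and the unknown matrices lie in a small ball around a game whose stabilizing Riccati solution is positive definite and whose minimizer has a nonzero input matrix. Adaptive strategies are linear feedbacks, updated at integer times, plus a diminishing excitation. First, no self-convergent estimator, projected onto the ball, gives certainty-equivalent strategies that form a Nash equilibrium for every parameter. Second, in one fixed game, one fixed opponent forces every such strategy with expected regret $O(T^\alpha)$, $\alpha<1$, to move its gain by a fixed amount at least $2\log^*T-O(1)$ times before time $T$, where $\log^*$ is the iterated logarithm. Third, this order is attained if each player's excitation is hidden from the other until the next integer time. In that case we construct a Nash equilibrium with regret $T^{1/2+o(1)}$ and with $O(\log^*T)$ gain movements of any fixed size against every admissible opponent.
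\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} two players act on the same uncertain system, each of them has to learn from data that are partly chosen by the other. An opponent can make the data informative for a while and then stop doing so. Methods that are reliable for a single controller therefore have to be examined again before they are used in a game.

With known coefficients, the zero-sum linear-quadratic differential game is solved by constant feedback gains, which come from an algebraic Riccati equation (see, e.g., \cite{BO}). With unknown coefficients, it is natural to insert an estimate into that equation. Two difficulties are familiar from adaptive control. Closed-loop data may confirm a wrong model forever \cite{BV,Po}, and the least squares estimate may fail to converge \cite{NR}. Guo \cite{Guo} removed the second difficulty by proving that a weighted least squares (WLS) estimate is \emph{self-convergent}: it has a limit for arbitrary inputs. Adding a random regularization and a diminishing excitation, Duncan, Guo and Pasik-Duncan \cite{DGP} obtained an optimal adaptive regulator with a convergent gain. Another line of work treats the first difficulty by favoring models with a low optimal cost \cite{KB,CK,AS}. This principle of optimism also applies to finite stochastic games \cite{WHL}.

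The work closest to ours is that of Liu and Guo \cite{LG}, who carried the WLS design over to zero-sum differential games and stated that the resulting strategies form a Nash equilibrium. More recent papers on linear-quadratic games give a regret bound for online saddle-point policies \cite{WSM}, study learners who are unaware of their opponents \cite{CGZ}, and analyze deception about an input matrix \cite{MM}. For a single agent, it is known that $O(\log T)$ policy updates suffice for low regret in linear-quadratic control \cite{AS}, and $O(\log\log T)$ switches in stochastic bandits \cite{CDS}. Iterated logarithms occur in the batch complexity of anytime bandit algorithms \cite{Jin}. We know of no earlier result on whether an adaptive player can protect the value of the game with a gain that converges.

In this paper we show that the method of \cite{LG} cannot be completed by a better self-convergent estimator, and we find how close to convergence one can come. We assume nondegenerate noise and work near a nominal game satisfying A1) and A2) below.
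\begin{enumerate}
\item A player who holds the payoff to the value in two particular games can be made to change gain forever (Theorem 1). So no self-convergent estimator, projected onto the parameter ball, yields an equilibrium (Corollary 1). For the unprojected strategy of \cite{LG} with suitable initial values, we give a deviation that is profitable with probability close to one (Proposition 1).
\item If the expected regret is $O(T^\alpha)$ with $\alpha<1$, the gain can be forced to make $2\log^*T-O(1)$ movements of a fixed size before time $T$ (Theorem 2).
\item If $A,B_1,B_2$ are all unknown within a small ball, and the current excitation of a player is hidden from the opponent, there is an equilibrium with regret $T^{1/2+o(1)}$ and $O(\log^*T)$ such movements (Theorem 3).
\end{enumerate}
The lower bounds use the change of measure of Lai and Robbins \cite{LR}, and the forcing of mind changes goes back to Gold \cite{Gold}. The upper bound uses optimism over confidence ellipsoids, as in \cite{AS}. Its main new step is that the optimistic model depends continuously on the ellipsoid, although the value is not convex in the parameter. The idea that the curvature of a small ball can offset nonconvexity is due to Polyak \cite{Pol}.

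Section II describes the game, the opponent and the estimator, and states the results. They are proved in Section III, with the lemmas deferred to the Appendix. Section IV lists what remains open.

\section{PROBLEM FORMULATION AND MAIN RESULTS}
\subsection{Problem Formulation}
The state $x\in\mathbb R^n$ obeys
\begin{equation}
dx=(Ax+B_1u_1+B_2u_2)dt+dw=\theta^\T\varphi\,dt+dw,\qquad x(0)=x_0. \tag{1}
\end{equation}
Here $u_i\in\mathbb R^{m_i}$, $\theta^\T=[A,B_1,B_2]$, $\varphi=[x^\T,u_1^\T,u_2^\T]^\T\in\mathbb R^p$, and $w$ is a standard Wiener process. Noise $D\,dw$ with $DD^\T>0$ reduces to this case by a change of coordinates, since the quadratic variation of $x$ reveals $DD^\T$. Player 1 minimizes, and Player 2 maximizes,
\begin{equation}
J(u_1,u_2)=\limsup_{T\to\infty}\frac1T\int_0^T\ell\,dt,\qquad
\ell=x^\T Qx+|u_1|_{R_1}^2-|u_2|_{R_2}^2, \tag{2}
\end{equation}
where $Q=Q^\T$ and $R_1,R_2>0$ are known and $|u|_R^2=u^\T Ru$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The number $\log^*T$ counts how often the logarithm must be applied to $T$ to reach a value at most one.

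Let $P=P(\theta)$ be the stabilizing solution of
\begin{equation}
A^\T P+PA+Q-PB_1R_1^{-1}B_1^\T P+PB_2R_2^{-1}B_2^\T P=0. \tag{3}
\end{equation}
It determines the following functions of $\theta$:
\[
L_1=-R_1^{-1}B_1^\T P,\quad L_2=R_2^{-1}B_2^\T P,\quad
G=[I,L_1^\T,L_2^\T]^\T,\quad \Phi=\theta^\T G,\quad V=\tr P.
\]
Thus $L_1,L_2$ are the equilibrium gains, $\Phi$ is the stable closed-loop matrix, and $V$ is the value. Fix a nominal parameter $\theta^0=[A^0,B_1^0,B_2^0]^\T$ and put $\Theta_r=\{\theta:|\theta-\theta^0|\le r\}$. We assume throughout:

A1) $P(\theta^0)$ exists and is positive definite.

A2) $B_1^0\ne0$.

A3) The true parameter lies in $\Theta_r$, where $r>0$ is sufficiently small in terms of $\theta^0,Q,R_1,R_2$.

By the implicit function theorem, $P$ is then smooth and positive definite on $\Theta_{5r}$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $r$ unless we say so.

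\emph{Definition 1:} A \emph{gain strategy} of Player 1 has the form
\begin{equation}
u_1(t)=K_kx(t)+d_1(t),\qquad d_1(t)=\gamma_k\big(v_1(t)-v_1(k)\big),\qquad t\in[k,k+1). \tag{4}
\end{equation}
Here $v_1$ is a standard Wiener process independent of $w$, and $\gamma_k\ge0$ is a deterministic sequence tending to zero. The gain $K_k$ is any measurable function of $(x,u_1,u_2,v_1)$ before time $k$ and of a random element $\zeta$. This element is independent of $(w,v_1)$ and carries all other randomization. Gain strategies of Player 2 are defined in the same way, with an independent Wiener process $v_2$.

The strategies of \cite{LG} are of this form. No bound on $K_k$ is imposed.

A deviating Player 2 may know $\theta$, sees the state in real time, and learns the excitation of Player 1 at the next integer time. Formally, let $y(t)=w(t)+\int_0^tB_1d_1\,ds$. An input $u_2$ is any process adapted to
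\[
\mathscr G_t=\sigma\big(\zeta;\ y(s),\,s\le t;\ v_1(s),\,s\le\lfloor t\rfloor\big).
\]
Deviations of Player 1 are defined symmetrically. Inputs are right-continuous with left limits, so the integral $\int\varphi\,dx^\T$ is a function of the observed path \cite{Ka}.

\emph{Definition 2:} A trajectory is \emph{stable} if $\int_0^T|\varphi|^2dt=O(T)$. A pair of inputs is \emph{admissible} if its trajectory is stable a.s. An admissible pair $(u_1^*,u_2^*)$ is a \emph{Nash equilibrium} at $\theta$ if
$J(u_1^*,u_2)\le J(u_1^*,u_2^*)\le J(u_1,u_2^*)$ a.s.\ whenever $(u_1^*,u_2)$ and $(u_1,u_2^*)$ are admissible.

Completing the squares in (3) gives, for all $\vartheta\in\Theta_{5r}$ and all $\varphi$,
\begin{equation}
\ell+2x^\T P(\vartheta)\vartheta^\T\varphi=|u_1-L_1(\vartheta)x|_{R_1}^2-|u_2-L_2(\vartheta)x|_{R_2}^2. \tag{5}
\end{equation}
For the true parameter $\theta$, put $a_i=u_i-L_i(\theta)x$ and define the \emph{regret} of Player 1 by
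\[
\mathcal R_T=\int_0^T\big(|a_1|_{R_1}^2-|a_2|_{R_2}^2\big)dt.
\]
By (5) and It\^o's formula,
\[
\int_0^T\ell\,dt=TV(\theta)+\mathcal R_T+x_0^\T Px_0-x(T)^\T Px(T)+2\int_0^Tx^\T P\,dw.
\]
On stable trajectories the last integral is $o(T)$ a.s., and $\liminf|x(T)|^2/T=0$. Since $P>0$, we have a.s.\ on such trajectories
\begin{equation}
V(\theta)+\liminf_{T\to\infty}\frac{\mathcal R_T}T\le J(u_1,u_2)\le V(\theta)+\limsup_{T\to\infty}\frac{\mathcal R_T}T. \tag{6}
\end{equation}

\emph{Definition 3:} An estimator is \emph{self-convergent} if it converges a.s.\ for every $\theta\in\Theta_r$ and every admissible pair. The number $N_\varepsilon(T)$ of \emph{$\varepsilon$-fluctuations} of the gain is the largest $N$ for which there are integers
$k_1<k_1'\le k_2<\dots\le k_N<k_N'\le T$ with $\|K_{k_j'}-K_{k_j}\|\ge\varepsilon$ for all $j$.

The gain converges if and only if $N_\varepsilon(\infty)<\infty$ for every $\varepsilon>0$.

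\subsection{The Switching Opponent}
By A1) and A2), $L_1(\theta^0)\ne0$. Choose a unit vector $e\in\mathbb R^{m_2}$ and a vector $\Delta\in\mathbb R^n$ with $L_1(\theta^0)\Delta\ne0$, and set
\begin{equation}
(\theta^1)^\T=\big[A^0-\Delta e^\T L_2(\theta^0),\ B_1^0,\ B_2^0+\Delta e^\T\big]. \tag{7}
\end{equation}
We take $\Delta$ so small that $\theta^1\in\Theta_r$. Then
\begin{equation}
(\theta^1-\theta^0)^\T\varphi=\Delta e^\T\big(u_2-L_2(\theta^0)x\big). \tag{8}
\end{equation}
While Player 2 uses $L_2(\theta^0)x$, the two games generate the same data, whatever Player 1 does. Yet they call for different gains.

\emph{Lemma 1:} The number $\varepsilon_0=\frac13\|L_1(\theta^1)-L_1(\theta^0)\|$ is positive.

A \emph{schedule} is a deterministic sequence $s=(s_k)$ of zeros and ones. It defines the state feedback
\[
u_2^s(t)=L_2(\theta^{s_k})x(t),\qquad t\in[k,k+1).
\]
One schedule $s^*$ plays a special role. Let
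\begin{equation}
t_0=2,\qquad t_{j+1}=\lceil\exp(t_j^2)\rceil\ \ (j\text{ even}),\qquad t_{j+1}=t_j^2\ \ (j\text{ odd}). \tag{9}
\end{equation}
Put $s_k^*=j\bmod 2$ for $t_j\le k<t_{j+1}$, and $s_0^*=s_1^*=0$.

\subsection{The Optimistic Estimation}
We now construct the strategy for the upper bound. It keeps the excitation of \cite{LG}, namely $\gamma_k^2=(\log k)/\sqrt k$ for $k\ge2$, with $\gamma_0=\gamma_1=1$.

Player 1 first estimates $B_1$ by correlating the state with the excitation. Let $\sigma_i=1/((i-\frac12)\pi)$ and $\psi_i(t)=\sqrt2\sin(t/\sigma_i)$, $i\ge1$. This is the Karhunen--Lo\`eve basis of the Wiener process on $[0,1]$, so the vectors
\[
\eta_{li}=\sigma_i^{-1}\int_0^1\psi_i(t)\big(v_1(l+t)-v_1(l)\big)dt
\]
are independent and standard Gaussian. With $M=\lceil k^{1/4}\rceil$, define
\begin{equation}
\hat B_k=\frac1{kM}\sum_{l=0}^{k-1}\sum_{i=1}^M\frac1{\gamma_l\sigma_i}\Big(\int_0^1\psi_i(t)\,dx(l+t)\Big)\eta_{li}^\T. \tag{10}
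\end{equation}

Next we choose a confidence level that changes very rarely. Let $b_0=20$ and $b_{j+1}=\exp(b_j/4)$. Put $\mu_k=b_j^4$, where $j$ is the least index with $b_j^2\ge\log k$. Then
\begin{equation}
(\log k)^2\le\mu_k\le\max\big\{20^4,\exp\sqrt{\log k}\big\}. \tag{11}
\end{equation}
By induction $b_{j+1}/8\ge\exp(b_j/8)$. Hence the nondecreasing sequence $(\mu_k)_{k\le T}$ takes at most $\log^*T+O(1)$ values.

Let $I_1=\operatorname{diag}(0,I_{m_1},0)$, and let $\mathbb B$ be the Frobenius unit ball of $\mathbb R^{p\times n}$. Define
\begin{gather}
H_k=\int_0^k\varphi\varphi^\T dt+\mu_kI+\mu_k^2I_1,\qquad Z_k=\mu_kH_k^{-1}, \tag{12}\\
\bar\theta_k=H_k^{-1}\Big(\int_0^k\varphi\,dx^\T+\mu_k\theta^0+\mu_k^2[0,\hat B_k,0]^\T\Big),\qquad
\mathcal C_k=\bar\theta_k+2rZ_k^{1/2}\mathbb B. \tag{13}
\end{gather}
The estimate starts from $\hat\theta_0=\theta^0$ and is updated only when $k\ge1$ is a perfect square. If at such a time $\mathcal C_k\subset\Theta_{5r}$ and
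\begin{equation}
\int_0^k|\varphi|^2dt\le k^{9/8}, \tag{14}
\end{equation}
then $\hat\theta_k$ is the lexicographically first minimizer of $V$ on $\mathcal C_k$. Otherwise $\hat\theta_k=\theta^0$.

Let $u_1^*$ be the gain strategy with $K_k=L_1(\hat\theta_k)$. Let $u_2^*$ be its counterpart for Player 2, who runs a separate estimator with the indices 1 and 2 exchanged and maximizes $V$.

\subsection{The Main Results}
\emph{Theorem 1:} Let A1)--A3) hold and let $u_1$ be a gain strategy. Suppose that, for $i=0,1$ and every schedule $s$ that is eventually equal to $i$, the pair $(u_1,u_2^s)$ is admissible at $\theta^i$ and satisfies $J(u_1,u_2^s)\le V(\theta^i)$ a.s. Then there is a schedule under which, at $\theta^1$,
\[
N_{\varepsilon_0}(\infty)=\infty\quad\text{a.s.}
\]

\emph{Corollary 1:} Let A1)--A3) hold and let $\pi$ be the projection onto $\Theta_r$. Suppose that each Player $i$ uses a gain strategy with gains $L_i(\pi(\vartheta_k))$, where $\vartheta_k$ is a self-convergent estimator. Then the pair fails to be a Nash equilibrium at $\theta^0$ or at $\theta^1$.

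\emph{Theorem 2:} Let A1)--A3) hold and let a gain strategy be played against $u_2^{s^*}$. Suppose that there are $\alpha<1$ and $C_0$ such that $\E\mathcal R_T\le C_0T^\alpha$ for all $T\ge1$, both at $\theta^0$ and at $\theta^1$. Then, at $\theta^1$,
\[
N_{\varepsilon_0}(T)\ge2\log^*T-O(1)\quad\text{a.s.}
\]

\emph{Remark 1:} Theorems 1 and 2 involve only two parameters, which have the same $B_1$. They therefore apply to every larger parameter set, and also to a player who knows $B_1$. The reason for $\log^*$ is as follows. Evidence against $\theta^0$ collected up to time $t$ may be misleading with probability about $e^{-Ct}$. If no further evidence arrives, a polynomial regret bound makes the player act on this possibility at a time exponential in $t$.

\emph{Theorem 3:} Let A1)--A3) hold, with the information structure of Section II-A.
\begin{enumerate}
\item For every $\alpha>1/2$, the strategy $u_1^*$ satisfies $\E\max\{\mathcal R_T,0\}=O(T^\alpha)$, uniformly over $\theta\in\Theta_r$ and all inputs $u_2$.
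\item For every $\theta\in\Theta_r$, every admissible pair $(u_1^*,u_2)$ and every $\varepsilon\in(0,1]$,
\[
\limsup_{T\to\infty}\frac{N_\varepsilon(T)}{\log^*T}\le C\varepsilon^{-4}\quad\text{a.s.}
\]
\item The pair $(u_1^*,u_2^*)$ is a Nash equilibrium at every $\theta\in\Theta_r$, with payoff $V(\theta)$.
\end{enumerate}

\emph{Remark 2:} The pair $(u_1^*,u_2^{s^*})$ is admissible by Lemma 2 below, and it satisfies the hypothesis of Theorem 2. So the order $\log^*T$ cannot be improved in either theorem.

Finally we turn to the unprojected strategy of \cite{LG}. It uses the WLS estimate
\begin{gather*}
d\theta(t)=\omega\,\Gamma\varphi\big(dx^\T-\varphi^\T\theta(t)dt\big),\qquad
\Gamma^{-1}(t)=\Gamma^{-1}(0)+\int_0^t\omega\varphi\varphi^\T ds,\\
\omega(t)=1\Big/f\Big(\|\Gamma^{-1}(0)\|+\int_0^t|\varphi|^2ds\Big),
\end{gather*}
where $f\ge1$ is increasing and $\int^\infty dz/(zf(z))<\infty$. The regularized estimate is $\theta(k)-\Gamma^{1/2}(k)\beta_k$ with $|\beta_k|\le C$. While it lies in $\Theta_{5r}$, the gain is obtained by applying $L_1$ to it.

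\emph{Proposition 1:} Let A1)--A3) hold, and let $(A,[B_1,B_2])$ be controllable on $\Theta_r$. Let Player 1 use this strategy with $\theta(0)=\theta^1$ and $\Gamma(0)=\delta^2I$. Let the true parameter be $\theta^0$, and let $u_2=L_2(\theta^0)x$. There is $c_0>0$ such that, with probability tending to one as $\delta\to0$, the trajectory is stable and $J(u_1,u_2)\ge V(\theta^0)+c_0$.

\emph{Remark 3:} We refer to the arXiv version of \cite{LG}, where every admissible input counts as a deviation. The proof of its Theorem 3 uses the consistency of the estimates. Consistency is established there only when both players add their excitation, and a deviating player need not do so. For controllable systems the regularized WLS estimate is self-convergent \cite{Guo,DGP}, so Corollary 1 applies to its projection for every choice of tuning. In Proposition 1 we make no claim about stability on the exceptional event.

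\section{Proof}
We use four more lemmas, all proved in the Appendix. Let $z$ be the Ornstein--Uhlenbeck process $dz=-z\,dt+dw$, $z(0)=0$.

\emph{Lemma 2:} Let $F(t)$ be piecewise constant, with values of the form $A+B_1L_1(\vartheta)+B_2L_2(\vartheta')$, where $\theta,\vartheta,\vartheta'\in\Theta_{5r}$. Its transition matrix satisfies $\|\Psi(t,s)\|\le Ce^{-c(t-s)}$ for $t\ge s$. The solution of $dx=(Fx+h)dt+dw$ satisfies, on each path,
\begin{equation}
|x(t)|^2\le C\Big(|x_0|^2+|z(t)|^2+\int_0^te^{-c(t-s)}\big(|z|^2+|h|^2\big)ds\Big). \tag{15}
\end{equation}
In particular, under two gain strategies the trajectory is a.s.\ stable on the event that the gains stay in $L_1(\Theta_{5r})$ and $L_2(\Theta_{5r})$.

\emph{Lemma 3:} Fix $\theta\in\Theta_r$. There are i.i.d.\ variables $\chi_k\in(0,1]$, each a function of the increments of $w$ on $[k,k+1]$, with the following property for every gain strategy. If $u_2=L_2(\theta)x$ on $[k,k+1)$ and $\|K_k-L_1(\theta)\|\ge\varepsilon_0$, then
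\[
\int_k^{k+1}\big(|a_1|_{R_1}^2+|d_1|^2\big)dt\ge\chi_k.
\]

\emph{Lemma 4:} Let Player 1 use $u_1^*$. There is a random variable $\tau\ge2$, with $\E\tau^2$ bounded uniformly in $\theta\in\Theta_r$ and $u_2$, such that every $k>\tau$ for which (14) holds satisfies
\begin{equation}
\theta\in\mathcal C_k\subset\Theta_{5r},\qquad
\big|\bar\theta_k-\theta-Z_k(\theta^0-\theta)\big|\le C/\sqrt{\log k}. \tag{16}
\end{equation}

\emph{Lemma 5:} Let $\mathcal C,\mathcal C'\subset\Theta_{5r}$ be compact sets at Hausdorff distance $h$, where $\mathcal C=\bar\theta+2rZ^{1/2}\mathbb B$ and $0\le Z\le I$. If $\vartheta$ and $\vartheta'$ minimize $V$ on $\mathcal C$ and $\mathcal C'$ respectively, then
\[
|\vartheta-\vartheta'|^2\le C\big(h+\|I_1ZI_1\|\big).
\]

We also need a change of measure. Fix a gain strategy and a schedule, and let $\PP_i$ be the law of $(\zeta,v_1,x)$ at $\theta^i$. On each unit interval the closed loop is linear, with coefficients fixed at the left endpoint, so it does not explode. By (8), the two drifts agree when $s_k=0$ and differ by at most $C|x|$ when $s_k=1$. Girsanov's theorem \cite[Ch.~7]{LS} shows that $\PP_0$ and $\PP_1$ are equivalent on every finite horizon, with a density that is constant on the intervals where $s_k=0$. Their relative entropy on $[0,T]$, for integer $T$, satisfies
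\begin{equation}
\mathrm{KL}_T(\PP_1\|\PP_0)\le C\sum_{k<T,\ s_k=1}\E_1\int_k^{k+1}|x|^2dt. \tag{17}
\end{equation}

\subsection{Proof of Theorem 1 and Corollary 1}
Let $s$ be eventually equal to $i$, and consider the event
\[
\mathcal A=\big\{\|K_k-L_1(\theta^i)\|\ge\varepsilon_0\text{ for all large }k\big\}.
\]
At $\theta^i$ we have $a_2=0$ eventually. Also $\int_0^T|d_1|^2dt=o(T)$ a.s., because $\gamma_k\to0$. Lemma 3 and the law of large numbers give
\begin{equation}
\liminf_{T\to\infty}\mathcal R_T/T\ge\E\chi_0>0\quad\text{a.s.\ on }\mathcal A. \tag{18}
\end{equation}
By (6) and the hypothesis, $\PP_i(\mathcal A)=0$. If $i=0$, the density of $\PP_1$ with respect to $\PP_0$ is constant after a deterministic time, so the laws are equivalent on the infinite horizon. Thus $\PP_1(\mathcal A)=0$ for both values of $i$.

We now build the schedule in phases. Put $n_0=0$, suppose that $s_k$ has been chosen for $k<n_j$, and let $i=j\bmod2$. If the schedule were continued with $i$ forever, then $\PP_1$-a.s.\ some $k\ge n_j$ would satisfy $\|K_k-L_1(\theta^i)\|<\varepsilon_0$. Choose $n_{j+1}>n_j$ so that such a $k<n_{j+1}$ exists with probability at least $1-2^{-j}$. Put $s_k=i$ for $n_j\le k<n_{j+1}$. By causality, later choices do not alter this probability.

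By the Borel--Cantelli lemma, all but finitely many phases contain such a $k$. The two targets are $3\varepsilon_0$ apart, so the gains found in consecutive phases differ by at least $\varepsilon_0$. This proves Theorem 1.

For the corollary, suppose that the given pair $(u_1,u_2)$ is a Nash equilibrium at both parameters. By Lemma 2, the pairs $(u_1,u_2^s)$ and $(L_1(\theta^i)x,u_2)$ are admissible at $\theta^i$ for every $s$. The second pair has $\mathcal R_T\le0$. Hence (6) gives
\[
J(u_1,u_2^s)\le J(u_1,u_2)\le J(L_1(\theta^i)x,u_2)\le V(\theta^i).
\]
Theorem 1 then provides an admissible pair under which $L_1(\pi(\vartheta_k))$ diverges a.s. Since $L_1\circ\pi$ is continuous, this contradicts self-convergence.\hfill$\square$

\subsection{Proof of Theorem 2}
At $\theta^i$ the state satisfies
\[
dx=\big(\Phi(\theta^i)x+B_1a_1+B_2a_2\big)dt+dw,\qquad |a_2|\le Cr|x|.
\]
Let $x^\circ$ solve this equation with $a_1=0$ and $a_2=0$. Since $\Phi(\theta^i)$ is stable,
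\[
\int_0^T|x|^2dt\le2\int_0^T|x^\circ|^2dt+C\Big(\mathcal R_T+2\int_0^T|a_2|_{R_2}^2dt\Big).
\]
For small $r$ the last term is absorbed by the left side, which gives
$\int_0^T|x|^2dt\le4\int_0^T|x^\circ|^2dt+C\mathcal R_T$.
In particular, the negative part of $\mathcal R_T$ is integrable. For the rest of this proof, constants may depend on $r,\varepsilon_0,x_0,\alpha$ and $C_0$. The hypothesis yields
\begin{equation}
\E_i\int_0^T|x|^2dt\le CT,\qquad T\ge1,\quad i=0,1. \tag{19}
\end{equation}

Fix a large $j$, and put $i=j\bmod2$ and $T=t_{j+1}$. Let
\[
\mathcal A_j=\big\{\|K_k-L_1(\theta^i)\|\ge\varepsilon_0\text{ for all }t_j\le k<T\big\}.
\]
At $\theta^i$ we have $a_2=0$ on $[t_j,T)$. Therefore, by (19),
\[
\E_i\int_0^T|a_1|_{R_1}^2dt=\E_i\mathcal R_T+\E_i\int_0^{t_j}|a_2|_{R_2}^2dt\le C_0T^\alpha+Ct_j.
\]
The gain $K_k$ is independent of $\chi_k$ and of $d_1$ on $[k,k+1)$. For $t_j\le k<T$, Lemma 3 thus gives
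\[
\E_i\int_k^{k+1}|a_1|_{R_1}^2dt\ge\Big(\E\chi_0-\frac{m_1\gamma_k^2}2\Big)\PP_i\big(\|K_k-L_1(\theta^i)\|\ge\varepsilon_0\big)\ge c\,\PP_i(\mathcal A_j).
\]
Sum over $k$ and use $t_j\le\sqrt T$. With $\kappa=\min\{1-\alpha,1/2\}$ we obtain
\begin{equation}
\PP_i(\mathcal A_j)\le Ct_{j+1}^{-\kappa}. \tag{20}
\end{equation}

For odd $j$ this bounds $\PP_1(\mathcal A_j)$. For even $j$, (17) and (19) give $\mathrm{KL}_T(\PP_1\|\PP_0)\le Ct_j$. The data processing inequality for the event $\mathcal A_j$ implies
\[
\PP_1(\mathcal A_j)\log\frac1{\PP_0(\mathcal A_j)}\le\mathrm{KL}_T(\PP_1\|\PP_0)+\log2.
\]
By (9) and (20), the logarithm on the left is at least $\kappa t_j^2-C$. So $\PP_1(\mathcal A_j)\le C/t_j$ for large even $j$. It follows that $\sum_j\PP_1(\mathcal A_j)<\infty$, and a.s.\ only finitely many $\mathcal A_j$ occur. As in the proof of Theorem 1, $N_{\varepsilon_0}(t_j)\ge j-O(1)$.

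It remains to count the phases. From $t_{2l+2}\le4\exp(2t_{2l}^2)$ and $t_{2l}\ge2$ we get $6t_{2l+2}^2\le\exp(6t_{2l}^2)$. Hence $\log^*t_{2l}\le l+O(1)$. If $t_{2l}\le T<t_{2l+2}$, then
\[
N_{\varepsilon_0}(T)\ge2l-O(1)\ge2\log^*T-O(1).\tag*{$\square$}
\]

\subsection{Proof of Theorem 3}
\emph{Step 1: Bounds on the state.} Fix $T\ge1$. Write $\hat\theta(t)=\hat\theta_{\lfloor t\rfloor}$, $\hat P=P(\hat\theta)$, $\hat a=u_2-L_2(\hat\theta)x$ and $\mu_T=\mu_{\lfloor T\rfloor}$. Put
\[
U=\int_0^T|\hat a|_{R_2}^2dt,\qquad
W=\log(T+2)+|x_0|^2+\sup_{t\le T}\big(|z(t)|^2+|v_1(t)-v_1(\lfloor t\rfloor)|^2\big).
\]
Gaussian tail bounds on unit intervals show that $W=O(\log T)$, both a.s.\ and in every $L^q$.

Let $F=A+B_1L_1(\hat\theta)+B_2L_2(\hat\theta)$. Split $x=x^a+x^b$, where $\dot x^b=Fx^b+B_2\hat a$ and $x^b(0)=0$. Lemma 2 gives $|x^b(t)|^2\le C\int_0^te^{-c(t-s)}|\hat a|^2ds$, and (15) applies to $x^a$ with $h=B_1d_1$. Hence
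\begin{equation}
\sup_{t\le T}|x^a(t)|^2\le CW,\qquad
\int_0^T|x^b|^2dt+\sum_{k\le T}|x^b(k)|^2+|x^b(T)|^2\le CU. \tag{21}
\end{equation}
For every measurable set $S\subset[0,T]$ of length $|S|$, it follows that
\begin{equation}
\int_S|\varphi|^2dt\le C(W|S|+U). \tag{22}
\end{equation}

\emph{Step 2: Decomposition of the regret.} Let $X=P(\theta)-\hat P$, so that $|X|\le Cr$. Call the intervals $[j^2,(j+1)^2)\cap[0,T]$ \emph{blocks}. Subtract (5) at $\hat\theta$ from (5) at $\theta$, and apply It\^o's formula to $x^\T Xx$ on each block. This gives
\begin{equation}
\mathcal R_T=\int_0^T|d_1|_{R_1}^2dt-U+\mathcal B+\mathcal M_T^a+\mathcal M_T^b+\int_0^T\rho\,dt. \tag{23}
\end{equation}
Here $\mathcal B$ is the sum of the increments of $x^\T Xx$ over the blocks,
\[
\rho=V(\hat\theta)-V(\theta)+2x^\T\hat P(\theta-\hat\theta)^\T\varphi,\qquad
\mathcal M_T^a=-2\int_0^T(x^a)^\T X\,dw,
\]
and $\mathcal M^b$ is defined in the same way with $x^b$.

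The first integral in (23) is at most $CW^2\sqrt T$. By (21), $\mathcal B\le Cr(W\sqrt T+U)$. Also $\langle\mathcal M^a\rangle_T\le CWT$, so $\E|\mathcal M_T^a|=O(\sqrt{T\log T})$ and $\mathcal M_T^a=o(T)$ a.s. The variable $\xi=\sup_t(\mathcal M_t^b-\frac12\langle\mathcal M^b\rangle_t)$ satisfies $\PP(\xi>u)\le e^{-u}$ by the exponential martingale inequality, and $\mathcal M_T^b\le\xi+Cr^2U$.

\emph{Step 3: The integral of $\rho$.} Let $\Pi_t=I+\int_0^t\varphi\varphi^\T ds$ and $D_t=\log\det\Pi_t$. By (22),
\begin{equation}
D_T\le C\big(W+\log(1+U)\big). \tag{24}
\end{equation}
Put $\Xi=W\mu_T\sqrt T$. Call a block with endpoints $k,k'$ \emph{regular} if $k>\tau$, (14) holds at $k$, and $D_{k'}-D_k\le1$.

On a regular block, Lemma 4 gives $\theta,\hat\theta_k\in\mathcal C_k$. Hence $V(\hat\theta_k)\le V(\theta)$. Since $\Pi_k\le H_k$, we also have $|\Pi_k^{1/2}(\theta-\hat\theta_k)|^2\le16r^2\mu_k$. The eigenvalues of $\Pi_k^{-1}\Pi_{k'}$ are at least one and have product $e^{D_{k'}-D_k}$. Therefore $\Pi_{k'}-\Pi_k\le2(D_{k'}-D_k)\Pi_k$, and
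\[
\int_k^{k'}|(\theta-\hat\theta_k)^\T\varphi|^2dt\le C\mu_T(D_{k'}-D_k).
\]
By the Cauchy--Schwarz inequality and (22), the regular blocks contribute to $\int\rho\,dt$ at most
\[
C(WT+U)^{1/2}(\mu_TD_T)^{1/2}\le U/8+C\Xi(1+D_T).
\]

Let $S$ be the union of the other blocks. If (14) fails at $k\le T$, then (22) gives $k^{9/8}\le C(Wk+U)$, so $k\le C(W^8+U^{8/9})$. At most $D_T$ blocks have $D_{k'}-D_k>1$, and each block has length at most $3\sqrt T$. Thus
\[
|S|\le C\big(\tau+W^8+U^{8/9}+\sqrt T\,D_T\big).
\]
We always have $\rho\le Cr(1+|\varphi|^2)$. By (22) and Young's inequality,
\[
\int_S\rho\,dt\le CrU+U/8+C\big(\tau W+W^9+\Xi D_T\big).
\]

For $\lambda\ge1$ we have $\lambda\log(1+U)\le U/8+\lambda\log(8\lambda)$. Since $\log\Xi\le CW$, (24) shows that the terms containing $\Xi$ add up to at most $U/8+C\Xi W$. For small $r$, all multiples of $U$ found above are absorbed by the term $-U$ in (23). We conclude that
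\begin{equation}
\mathcal R_T\le\mathcal M_T^a+\xi+C\big(\tau W+W^9+W^2\mu_T\sqrt T\big). \tag{25}
\end{equation}
By (11), $\mu_T=T^{o(1)}$. Taking positive parts and expectations proves assertion 1). Inequality (25) also gives, for every $u_2$,
\begin{equation}
\limsup_{T\to\infty}\mathcal R_T/T\le0\quad\text{a.s.} \tag{26}
\end{equation}

\emph{Step 4: The fluctuations.} On a stable trajectory, (14) and (16) hold for all large $k$. Let $k<k'$ be large squares with $\mu_k=\mu_{k'}$. By (12),
\[
0\le Z_{k'}\le Z_k\le I,\qquad\|I_1Z_kI_1\|\le1/\mu_k.
\]
We use (16) and the standard inequality $\|Z_k^{1/2}-Z_{k'}^{1/2}\|\le\|Z_k-Z_{k'}\|^{1/2}$. They show that $\mathcal C_k$ and $\mathcal C_{k'}$ are at Hausdorff distance at most $3r\|Z_k-Z_{k'}\|^{1/2}+C/\sqrt{\log k}$. Since $L_1$ is Lipschitz, Lemma 5 gives
\[
\|K_k-K_{k'}\|^2\le C\big(\tr Z_k-\tr Z_{k'}\big)^{1/2}+C/\sqrt{\log k}.
\]

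The gain changes only at squares, so the endpoints of any fluctuation may be moved back to squares. After a finite time, every $\varepsilon$-fluctuation during which $\mu$ is constant lowers $\tr Z$ by at least $c\varepsilon^4$. While $\mu$ is constant, $\tr Z$ is nonincreasing and lies in $[0,p]$. Hence each value of $\mu$ accounts for at most $C\varepsilon^{-4}$ of these fluctuations. Each change of $\mu$ accounts for at most one more. There are at most $\log^*T+O(1)$ values before time $T$, which proves assertion 2).

\emph{Step 5: The equilibrium.} The pair $(u_1^*,u_2^*)$ is admissible by Lemma 2. By (6) and (26), $J(u_1^*,u_2)\le V(\theta)$ for every admissible pair $(u_1^*,u_2)$.

Exchanging the players and replacing $Q$ by $-Q$ changes the signs of $P$, $V$ and $\mathcal R_T$. The proof of (26) uses neither the sign of $P$ nor A2). Thus $u_2^*$ guarantees $\liminf\mathcal R_T/T\ge0$ against every $u_1$. By (6), $J(u_1,u_2^*)\ge V(\theta)$ for every admissible pair $(u_1,u_2^*)$. This proves assertion 3).\hfill$\square$

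\subsection{Proof of Proposition 1}
By (8), the trajectory also satisfies $dx=(\theta^1)^\T\varphi\,dt+dw$. Put $\tilde\theta=\theta(t)-\theta^1$ and $Y=\tr(\tilde\theta^\T\Gamma^{-1}\tilde\theta)$. Then $Y(0)=0$ and
\[
dY=-\omega|\tilde\theta^\T\varphi|^2dt+n\omega\,d\log\det\Gamma^{-1}+2\omega\varphi^\T\tilde\theta\,dw.
\]
The increasing process $\lambda=(\det\Gamma^{-1})^{1/p}$ starts at $\delta^{-2}$ and is at most $\delta^{-2}+\int_0^t|\varphi|^2ds$. So $\omega\le1/f(\lambda)$, and the middle term has total mass at most
\[
b(\delta)=np\int_{\delta^{-2}}^\infty\frac{d\lambda}{\lambda f(\lambda)}.
\]
Stopping $Y$ at level one gives $\PP(\sup_tY>1)\le b(\delta)$, which tends to zero with $\delta$.

Suppose that $\sup_tY\le1$. Since $\Gamma\le\delta^2I$, all regularized estimates lie within $C\delta$ of $\theta^1$. For small $\delta$, all gains then lie in $L_1(\Theta_{5r})$ and are at distance at least $\varepsilon_0$ from $L_1(\theta^0)$. The trajectory is stable by Lemma 2. Now (18) and (6) give the claim with $c_0=\E\chi_0$.\hfill$\square$

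\section{Conclusions}
A single controller can combine a self-convergent estimator with optimal performance \cite{DGP}. Under A1)--A3), a player in a zero-sum game cannot, because the opponent is able to stop the flow of information and later restart it. For gain strategies with regret $O(T^\alpha)$, $1/2<\alpha<1$, and with the current excitation hidden, the least worst-case number of gain movements of size $\varepsilon_0$ has order $\log^*T$.

Several questions are not settled here. Our upper bound is local, and we do not know whether it holds on an arbitrary compact parameter set, or against an opponent who sees the excitation without delay. We have not determined the best coefficient of $\log^*T$. Nor have we determined how slowly the number of fluctuations can grow when only the almost sure equilibrium property is required.

\appendices
\section{}
We begin with a perturbation identity. Let $\vartheta$ and $\tilde\vartheta=\vartheta+E$ lie in $\Theta_{5r}$. Quantities at $\tilde\vartheta$ carry a tilde, and the others are taken at $\vartheta$. Let $E_0,E_1,E_2$ be the row blocks of $E$ that correspond to $x,u_1,u_2$. Put $X=\tilde P-P$ and $\Lambda_i=\tilde L_i-L_i$. Apply (5) at both parameters with $\varphi=Gx$ and subtract. This gives
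\begin{equation}
\Phi^\T X+X\Phi+\tilde PE^\T G+G^\T E\tilde P=\Lambda_1^\T R_1\Lambda_1-\Lambda_2^\T R_2\Lambda_2. \tag{27}
\end{equation}
By the definition of the gains,
\begin{equation}
R_1\Lambda_1=-E_1P-\tilde B_1^\T X,\qquad R_2\Lambda_2=E_2P+\tilde B_2^\T X. \tag{28}
\end{equation}

\emph{Proof of Lemma 1:} Take $\vartheta=\theta^0$ and $\tilde\vartheta=\theta^1$. Then $E^\T G=0$, $E_1=0$ and $E_2=e\Delta^\T$. Suppose that $\Lambda_1=0$. By (28), $XB_1=0$. By (27),
\[
X=\int_0^\infty e^{\Phi^\T t}\Lambda_2^\T R_2\Lambda_2e^{\Phi t}dt.
\]
So $B_1^\T XB_1=0$ forces $\Lambda_2B_1=0$. Multiplying the second equation of (28) by $B_1$ gives $e\Delta^\T PB_1=0$. This means that $L_1(\theta^0)\Delta=0$, contrary to the choice of $\Delta$.\hfill$\square$

\emph{Proof of Lemma 2:} We have $\|F(t)-\Phi(\theta^0)\|\le Cr$. For small $r$, a strict quadratic Lyapunov function of $\Phi(\theta^0)$ is therefore common to all $F(t)$. This gives the bound on $\Psi$. The difference $x-z$ satisfies
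\[
\tfrac d{dt}(x-z)=F(x-z)+(F+I)z+h,
\]
and (15) follows by variation of constants and the Cauchy--Schwarz inequality. For two gain strategies, take $h=B_1d_1+B_2d_2$ and integrate (15). Stability follows because $\int_0^T(|z|^2+|d_1|^2+|d_2|^2)dt=O(T)$ a.s.\hfill$\square$

\emph{Proof of Lemma 3:} Let $\nu$ be a unit right singular vector of $K_k-L_1(\theta)$ for its largest singular value. On $[k,k+1)$,
\[
\varepsilon_0|\nu^\T x|\le|(K_k-L_1(\theta))x|\le|a_1|+|d_1|.
\]
With $\Phi=\Phi(\theta)$ and $0\le t\le1$,
\[
x(k+t)=e^{\Phi t}x(k)+z_k(t)+\int_0^te^{\Phi(t-s)}B_1a_1(k+s)\,ds,\qquad
z_k(t)=\int_0^te^{\Phi(t-s)}dw(k+s).
\]
Let $\mathcal V\subset L^2[0,1]$ be the span of the entries of $e^{\Phi t}$. The two displays imply
\[
\min_{|\nu|=1}\operatorname{dist}(\nu^\T z_k,\mathcal V)^2\le C(1+\varepsilon_0^{-2})\int_k^{k+1}\big(|a_1|_{R_1}^2+|d_1|^2\big)dt.
\]
The left sides are i.i.d., and each minimum is attained. The space $\mathcal V$ is finite dimensional and consists of smooth functions. Almost surely, $\nu^\T z_k$ has quadratic variation one for all unit $\nu$ simultaneously. So the minimum is positive a.s. Divide it by $C(1+\varepsilon_0^{-2})$ and truncate at one to obtain $\chi_k$.\hfill$\square$

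\emph{Proof of Lemma 4:} Let $k\ge2$, and let $\mathcal E_k$ be the event (14). We first bound $\hat B_k-B_1$. Write $dx=g\,dt+dy$, where $g=(A+B_1K_l)x+B_2u_2$ on $[l,l+1)$. The gains are bounded, so $\int_0^k|g|^2dt\le C_1k^{9/8}$ on $\mathcal E_k$ for some constant $C_1$.

Let $g_{li},y_{li},w_{li}$ be the integrals of $\psi_i(t-l)$ over $[l,l+1]$ against $g\,dt$, $dy$ and $dw$. Put $\beta_{li}=\gamma_l\sigma_i$. Then
\[
y_{li}=\beta_{li}B_1\eta_{li}+w_{li},\qquad ck^{-1/2}\le\beta_{li}\le C\quad(l<k,\ i\le M),
\]
and the pairs $(\eta_{li},w_{li})$ are independent and standard Gaussian. Split $\eta_{li}=\eta'_{li}+\eta''_{li}$, where
\[
\eta'_{li}=\E[\eta_{li}\mid y_{li}]=\beta_{li}B_1^\T(I+\beta_{li}^2B_1B_1^\T)^{-1}y_{li}.
\]
By (10), $\hat B_k-B_1=S_1+S_2+S_3$, where the sums run over $l<k$ and $i\le M$:
\[
S_1=\frac1{kM}\sum\Big(\frac{y_{li}\eta_{li}^\T}{\beta_{li}}-B_1\Big),\quad
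S_2=\frac1{kM}\sum\frac{g_{li}(\eta'_{li})^\T}{\beta_{li}},\quad
S_3=\frac1{kM}\sum\frac{g_{li}(\eta''_{li})^\T}{\beta_{li}}.
\]

Fix $q\ge2$. The terms of $S_1$ are independent and centered, with $L^q$ norms $O(\sqrt k)$. By the Marcinkiewicz--Zygmund inequality, $S_1$ has $L^q$ norm $O(M^{-1/2})=O(k^{-1/8})$.

For $S_2$, we have $|\eta'_{li}|/\beta_{li}\le C|y_{li}|$, and Bessel's inequality gives $\sum|g_{li}|^2\le\int_0^k|g|^2dt$. By the Cauchy--Schwarz inequality, $S_2\mathbf 1_{\mathcal E_k}$ has $L^q$ norm $O(k^{9/16}(kM)^{-1/2})=O(k^{-1/16})$.

For $S_3$, let $\mathscr H_l$ be generated by $\zeta$, by $(w,v_1)$ on $[0,l]$ and by $y$ on $[l,l+1]$. By the information structure, $g$ on $[0,l+1)$ is $\mathscr H_l$-measurable. The increments of $y$ on $[l,l+1]$ are determined by $(y_{li})_{i\ge1}$. Hence the vectors $\eta''_{li}$, $i\ge1$, are independent of $\mathscr H_l$ and of each other. They are centered Gaussian with covariance at most $I$, and they are $\mathscr H_{l+1}$-measurable. Multiply the terms with index $l$ by the indicator of $\{\int_0^{l+1}|g|^2dt\le C_1k^{9/8}\}$, which changes nothing on $\mathcal E_k$. Each entry of $S_3$ is then a sum of conditionally Gaussian martingale differences, with total conditional variance at most
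\[
Ck^{9/8}\cdot k/(kM)^2\le Ck^{-3/8}.
\]
Such a sum is sub-Gaussian, so $S_3\mathbf 1_{\mathcal E_k}$ has $L^q$ norm $O(k^{-3/16})$.

Markov's inequality with $q=128$ now gives
\begin{equation}
\PP\big(\mathcal E_k,\ |\hat B_k-B_1|>k^{-1/32}\big)\le Ck^{-4}. \tag{29}
\end{equation}

Next we use the method of mixtures, as in \cite{APS}. Let $w_j$ be a coordinate of $w$, and let $\Pi_k,D_k$ be as in Section III-C. Integrate the supermartingale $\exp(\lambda^\T\int\varphi\,dw_j-\frac12\int(\lambda^\T\varphi)^2dt)$ over a standard Gaussian vector $\lambda$. This gives
\[
\E\exp\Big(\frac12\Big|\Pi_k^{-1/2}\int_0^k\varphi\,dw_j\Big|^2-\frac12D_k\Big)\le1.
\]
On $\mathcal E_k$ we have $D_k\le C\log k$. Hence, for a suitable constant $C_2$,
\begin{equation}
\PP\Big(\mathcal E_k,\ \Big|\Pi_k^{-1/2}\int_0^k\varphi\,dw^\T\Big|^2>C_2\log k\Big)\le nk^{-4}. \tag{30}
\end{equation}

By (12) and (13),
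\[
\bar\theta_k-\theta=Z_k(\theta^0-\theta)+Z_k^{1/2}\Upsilon_k,\qquad
\Upsilon_k=(\mu_kH_k)^{-1/2}\Big(\int_0^k\varphi\,dw^\T+\mu_k^2[0,\hat B_k-B_1,0]^\T\Big).
\]
Recall that $H_k\ge\Pi_k$ and $H_k\ge\mu_k^2I_1$. On $\mathcal E_k$, outside the events in (29) and (30), we get from (11)
\[
|\Upsilon_k|\le\mu_k^{-1/2}\big(\sqrt{C_2\log k}+\mu_kk^{-1/32}\big)\le C/\sqrt{\log k}.
\]
This is at most $r$ for $k>k_0$, where $k_0\ge2$ is deterministic and depends on $r$. Then $\bar\theta_k-\theta\in2rZ_k^{1/2}\mathbb B$, so $\theta\in\mathcal C_k$. The diameter of $\mathcal C_k$ is at most $4r$, so $\mathcal C_k\subset\Theta_{5r}$. This proves (16).

Let $\tau$ be the larger of $k_0$ and the last $k$ at which the event in (29) or (30) occurs. Then $\PP(\tau\ge k)\le Ck^{-3}$ for $k>k_0$, which bounds $\E\tau^2$.\hfill$\square$

\emph{Proof of Lemma 5:} We first expand $V$, using the notation of (27). Let $\Sigma>0$ solve $\Phi\Sigma+\Sigma\Phi^\T+I=0$. Multiply (27) by $\Sigma$ and take the trace:
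\[
V(\tilde\vartheta)-V(\vartheta)=2\tr(E^\T G\Sigma\tilde P)-\tr(\Sigma\Lambda_1^\T R_1\Lambda_1)+\tr(\Sigma\Lambda_2^\T R_2\Lambda_2).
\]
Since $X,\Lambda_1,\Lambda_2$ are $O(|E|)$, this shows that $\nabla V(\vartheta)=2G\Sigma P$. Equation (27) also gives $|X|\le C(|G^\T E|+|E|^2)$. By (28) and the invertibility of $P$,
\[
|\Lambda_1|\le C(|E_1|+|X|),\qquad|\Lambda_2|^2\ge c|E_2|^2-C|X|^2.
\]
Moreover, $G^\T E=E_0+L_1^\T E_1+L_2^\T E_2$ implies $|E|\le C(|G^\T E|+|E_1|+|E_2|)$. We combine these bounds and absorb the terms of order $|E|^4$, using $|E|\le10r$. The result is
\begin{equation}
V(\vartheta+E)-V(\vartheta)\ge\langle\nabla V(\vartheta),E\rangle+c|E|^2-C|G^\T E|^2-C|E_1|^2. \tag{31}
\end{equation}

Now let $\vartheta=\bar\theta+2rZ^{1/2}Y$ minimize $V$ on $\mathcal C$, and let $\vartheta+E=\bar\theta+2rZ^{1/2}\tilde Y$, where $Y,\tilde Y\in\mathbb B$. Put $g=Z^{1/2}\nabla V(\vartheta)$. First-order optimality says that $g=0$ or $Y=-g/|g|$. In both cases,
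\[
\langle\nabla V(\vartheta),E\rangle=2r\langle g,\tilde Y-Y\rangle\ge r|g|\,|\tilde Y-Y|^2.
\]
On the other hand, $Z^{1/2}G=\frac12g(\Sigma P)^{-1}$ and $|g|\le C$. Therefore
\[
|G^\T E|^2\le Cr^2|g|\,|\tilde Y-Y|^2.
\]
For small $r$, the linear term in (31) thus dominates $C|G^\T E|^2$. Also $|E_1|^2\le16r^2\|I_1ZI_1\|$. We conclude that
\begin{equation}
c|\tilde\vartheta-\vartheta|^2\le V(\tilde\vartheta)-V(\vartheta)+C\|I_1ZI_1\|\qquad\text{for all }\tilde\vartheta\in\mathcal C. \tag{32}
\end{equation}

Finally, choose $\tilde\vartheta\in\mathcal C$ within distance $h$ of $\vartheta'$. The function $V$ is Lipschitz, and $\mathcal C'$ contains a point within distance $h$ of $\vartheta$. Hence $V(\tilde\vartheta)\le V(\vartheta')+Ch\le V(\vartheta)+2Ch$. The lemma follows from (32) and $h\le10r\le1$.\hfill$\square$

\end{document}
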